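# Service Chain Forwarding and Offloading over FIFO Queues: A Tight $1/(\varepsilon H)$ Worst-Case Stability Threshold for Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-level methods for service chains treat a link or processor as having finite delay whenever its utilization is below one. With first-in first-out (FIFO) queues this can fail, because tasks change the packet size. We determine how much capacity is safe to use in the worst case. We assume Poisson inputs and independent service times whose means, at each queue, are proportional to packet size. Suppose that no chain enlarges its packets by more than a factor $1+\varepsilon$, where $0<\varepsilon\le1$, and that each route makes at most $H$ queue visits. We prove that every loop-free strategy with utilization below $1/(1+\varepsilon H)$ is stable, on any topology. For each $\varepsilon$ and all sufficiently large $H$, this is tight up to an absolute constant. We construct a network with long chains whose unique delay-optimal routing has utilization $O(1/(\varepsilon H))$, while its backlog grows linearly with positive probability. The same two bounds hold for multiclass FIFO networks with fixed routes and Poisson inputs whose mean service times at each station differ by a factor of at most $1+\varepsilon$.

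## I. Introduction

In collaborative edge computing, devices and servers cooperate to run *service chains*, in which data pass through an ordered list of tasks on their way to a destination. Zhang and Yeh [1] extended Gallager's minimum-delay routing [2] to this setting. They assign a convex cost, such as the M/M/1 queue length, to every link and processor, and give a sufficient optimality condition and a distributed algorithm for the total cost.

This cost describes delay only if the packet network is stable. A designer who chooses the scheduler can secure stability, as in the throughput-optimal control of Zhang et al. [3]. Many links, however, serve one FIFO queue. A service chain fills this queue with packets of different stages, and their sizes differ because tasks decode data, produce feature maps, or add and remove headers.

The classical theory covers two extremes. If all packets at a queue have the same mean service time, the network is of *Kelly type* and is stable at every utilization below one [4], [5]. If the means are very different, FIFO can be unstable [6], [7], even at arbitrarily low utilization [8], [9]. Chen and Zhang [10] gave a sufficient condition in terms of a matrix built from the network. Charny and Le Boudec [11] bounded the delay of regulated sources at utilizations below $1/(H-1)$, where $H$ is the hop count. Instability at low rates is also known for adversarial arrivals [12], [13].

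These results do not tell us how much utilization is lost when Poisson traffic changes size by, say, ten percent. We answer this question up to an absolute constant for long routes. The loss is governed by the product of the relative expansion and the hop count.

Our contributions are as follows, for the model of Section II.

- We prove stability at utilization below $1/(1+\varepsilon H)$ when packets expand by a factor of at most $1+\varepsilon\le2$. Packets may shrink by any factor. The bound interpolates between the Kelly-type theorem and the order $1/H$.
- For each $\varepsilon\in(0,1]$ and all $H\ge H_0(\varepsilon)$, we construct an unstable network with utilization $O(1/(\varepsilon H))$. The instability concerns the stochastic packet network started empty, and covers both deterministic and exponential service.
- In this network the delay-optimal routing is the only loop-free routing, so changing the flow-level objective does not help.

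Section II gives the model and the main theorem. Section III presents the stability condition, and Section IV the unstable network. The two longer proofs are in the Appendix.

## II. Problem Formulation

The network is a directed graph in which some nodes have processors. We call a link or processor a *server*. Each application $a$ has Poisson sources, a destination and an ordered list of tasks, and each task has a set of nodes that can run it. As in [1], a packet that has completed $k$ tasks is of stage $(a,k)$ and has size $L_{(a,k)}$. A task turns one packet into one packet.

Server $e$ has rate $\mu_e$ and one FIFO queue with unlimited buffer. A stage-$(a,k)$ packet needs service time $\xi L_{(a,k)}/\mu_e$ there. The factors $\xi$ are positive, have mean one, and are i.i.d. over packets and visits, independently of the arrivals. Their law is arbitrary but fixed. For a processor, this model says that its tasks need the same work per input bit, which is automatic if it runs only one task.

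A *strategy* $\boldsymbol\phi$ gives, for each node and stage, the probabilities of sending a packet to each neighbor and to the local processor. It is *loop-free* if no packet can return to a node within one stage. Let $F_e$ be the resulting bit rate at server $e$. A strategy is *delay-optimal* if it solves the problem of [1] with queueing costs,

$$\min_{\boldsymbol\phi}\ \sum_e\frac{F_e}{\mu_e-F_e},\qquad F_e<\mu_e. \tag{1}$$

| Quantity | Definition |
|---|---|
| Utilization | $\max_e F_e/\mu_e$ |
| Hop count | Largest number of server visits on a route |
| Expansion | $\max_a\max_{k\le l}L_{(a,l)}/L_{(a,k)}$ |
| $\gamma$ | $1+\varepsilon$ |

*Table I. Main quantities.*

A strategy is *stable* if the Markov process describing the queues is positive Harris recurrent. The *critical utilization* $\rho^*(\varepsilon,H)$ is the supremum of those $\rho<1$ with the following property: in every network with expansion at most $1+\varepsilon$, every loop-free strategy with hop count at most $H$ and utilization at most $\rho$ is stable.

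**Theorem 1 (Critical utilization).** *For each $\varepsilon\in(0,1]$ there is $H_0(\varepsilon)$ such that*

$$\frac1{1+\varepsilon H}\ \le\ \rho^*(\varepsilon,H)\ \le\ \frac{10^5}{\varepsilon H}.$$

*The lower bound holds for every $H$, and the upper bound for $H\ge H_0(\varepsilon)$. Both remain true if only delay-optimal strategies are considered.*

The lower bound follows from Corollary 1. The upper bound follows from Proposition 1 and Theorem 3.

## III. Stability Conditions

Under a loop-free strategy, a packet can draw its whole route on arrival. The network is therefore a multiclass network with finitely many fixed routes and independent Poisson inputs. A *class* $i$ is a position on a route, and $m_i$ denotes its mean service time. We state the condition for any such network.

**Theorem 2 (Sufficiency condition).** *Let $\varepsilon\ge0$. Consider a FIFO network with Poisson inputs, independent service times that are i.i.d. within each class, and fixed routes of at most $H$ visits. Suppose that there are weights $\omega_i>0$, nonincreasing along each route, and constants $c_e>0$ such that*

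$$c_em_i\le\omega_i\le(1+\varepsilon)\,c_em_i\quad\text{for every class $i$ at server $e$.} \tag{2}$$

*The network is stable if its utilization $\rho$ satisfies*

$$\rho<\frac{2}{2+\varepsilon(1+\varepsilon)H}. \tag{3}$$

The proof is in Appendix A. It starts from Bramson's entropy argument for Kelly-type networks [5], also used in [14]. When $\varepsilon>0$, a busy server can create entropy at a rate of order $\varepsilon^2$. We pay for this with a second term, which measures the excess of a flow over its nominal rate and is weighted by the number of hops remaining. This term is in the spirit of the burstiness estimates in [10], [11]. It needs a weight of only about $\varepsilon^2$ per hop, and this is what produces the factor $1/\varepsilon$.

**Corollary 1.** *Let $0\le\varepsilon\le1$, and let the hop count be at most $H$. Utilization below $1/(1+\varepsilon H)$ implies stability in each of the following cases:*

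1. *a loop-free strategy for service chains with expansion at most $1+\varepsilon$;*
2. *a network with fixed routes as in Theorem 2, whose mean service times at each server differ by a factor of at most $1+\varepsilon$.*

*Proof.* In the first case take $c_e=\mu_e$, and give a class of stage $(a,k)$ the weight $\max_{l\ge k}L_{(a,l)}$. In the second take $\omega_i=1$, and let $1/c_e$ be the largest mean service time at $e$. Then (2) holds, and (3) follows from $1+\varepsilon\le2$. ∎

In particular, chains that never enlarge their packets are stable at every utilization below one. For other chains, the condition fits directly into the method of [1]. Choose $\rho_0<1/(1+\varepsilon H)$ and replace $\mu_e$ by $\rho_0\mu_e$ in (1). The costs remain convex, and every loop-free strategy with finite cost and at most $H$ hops is stable.

## IV. An Unstable Delay-Optimal Network

Fix $\varepsilon\in(0,1]$. Packets are *small* (size $1$) or *large* (size $\gamma$). Define the integers

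$$p=\lceil8/\varepsilon\rceil,\quad n=5p+6,\quad h=n+4,\quad d=ph+1,$$

$$w_k=d+(k+1)h\quad(-1\le k\le n),\qquad P=(n+2)(h-1).$$

Direct calculation gives

$$P=(n+1)h+2,\quad w_n=P+d-2\le2P,\quad w_n\ge6w_0,\quad w_k/\gamma\le w_k-4h, \tag{4}$$

and $\gcd(w_1,w_2)=1$. Let $N$ be a large integer, $M=NP$ and $\lambda=10/M$.

**Main servers.** There are $M$ rows, indexed modulo $M$. Row $r$ contains *gates* $(r,0),\dots,(r,n)$ and three *shapers*. Gate $(r,k)$ has rate $\gamma/w_k$, so its mean service time is $w_k$ for a large packet and $w_k/\gamma$ for a small one. Each shaper has rate $\gamma/w_n$.

**Tours.** Tour $g$ is a sequence of $2n+7$ visits to main servers, in two phases.

1. As a large packet, visit $(g,0),(g,1),\dots,(g,n)$.
2. As a small packet, visit $n+3$ gates. The $i$-th of these *small-phase gates* is $(g+o_i-w_{k_i},\,k_i)$, where
$$(k_1,\dots,k_{n+3})=(0,0,0,n,n-1,\dots,1),\qquad o_i=\min\{i,n+2\}\,(h-1).$$
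For $i=1,2,3$, visit the $i$-th shaper of row $g$ immediately after the $i$-th gate.

**Applications.** For $0\le\ell<P$ and $N<b\le2N$, application $(\ell,b)$ has input rate $\lambda/N$ and performs the tours $\ell,\ell+P,\dots,\ell+(b-1)P$. The applications with a given $\ell$ form a *lane*, whose total input rate is $\lambda$. For $-w_n\le g<0$, a *starter* application of rate $N^{-3}$ performs only the large phase of tour $g$.

**Graph and tasks.** Each main server is a link with its own two end nodes. For every visit of every tour modulo $M$, add a *waypoint* node with a processor. Its only outgoing link leads to the tail of the main server of that visit. Its only incoming link comes from the head of the main server of the preceding visit, where tour $g$ is preceded by tour $g-P$. These processors and connecting links have rate $N^5$, and we call them *fast*.

An application has one task for each of its visits. The task can run only at the waypoint of that visit, and it outputs the size prescribed for the visit. Input packets are small and enter at the first waypoint. The destination is the waypoint following the last visit.

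**Proposition 1.** *For large $N$, these routes are the only loop-free routing and the unique delay-optimal routing. The expansion is $1+\varepsilon$, the hop count is at most $872N/\varepsilon$, and the utilization is at most $81/N$.*

*Proof.* Every packet must visit its waypoints in order. Any walk from one waypoint to the next begins with the connecting link and the main server, and ends with the link leaving that server's head for the next waypoint. Any other walk than this three-link path therefore contains a loop and adds load. The costs in (1) are strictly increasing, which proves the first statement.

A route has at most $2N$ tours, and each of the $2n+7\le109/\varepsilon$ visits in a tour uses four servers. This bounds the hop count.

Apart from starters, each visit of a tour carries at most $2\lambda$ packets per unit time. A gate with $k\ge1$ serves two such visits, a gate with $k=0$ serves four, and a shaper serves one. By (4), the utilization is at most $4\lambda w_n+w_nN^{-3}\le81/N$. ∎

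**Theorem 3 (Instability).** *Let $N\ge N_0(\varepsilon)$, and start the network empty. With positive probability, it contains at least $\lambda t/5$ packets at all sufficiently large times $t$.*

Taking $N=\lfloor\varepsilon H/872\rfloor$ gives the upper bound of Theorem 1. The mean service times at each server differ by a factor of at most $1+\varepsilon$, so the same example shows that the second part of Corollary 1 is tight for large $H$.

The proof is in Appendix B. As in [6]–[8], one burst of packets blocks another at a FIFO queue. Here the two bursts have nearly equal service times, so the blocking must proceed in many small steps.

Each lane carries one burst of about $V$ packets. Measure time in units of $V$. A burst begins a tour with duration about $d$, and each gate of the large phase delays its last packet by $h$. Just after that packet reaches the gate, the first packet of a burst in its small phase arrives and waits $h-1$.

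The large phase thus stretches a burst by $(n+1)h$. The small phase delays its first packet by $P=(n+1)h+2$ and compresses it again. Small packets are served just fast enough that this does not delay the end of the burst. That requires $h=O(\varepsilon d)$, and hence $\Theta(1/\varepsilon)$ gates per tour.

The margin of $2$ lets newly arrived packets join the burst from behind, and the last two gates keep the lanes synchronized. A packet stays in a burst for a time of order $MV$. With $\lambda=10/M$, more packets join than leave.

In contrast, padding every small packet to size $\gamma$ raises the load and, by Corollary 1, makes this network stable.

## V. Conclusion

We studied when the flow-level model of service chain forwarding and offloading gives a stable FIFO network. For expansion at most $1+\varepsilon\le2$ and at most $H$ hops, utilization below $1/(1+\varepsilon H)$ suffices. For $H\ge H_0(\varepsilon)$, no guarantee in these two parameters can be better by more than an absolute constant, even for delay-optimal strategies. Our example uses $\Theta(H)$ tasks per chain, and we have not optimized its constant or $H_0$. We do not determine the threshold for short routes or for chains with a bounded number of tasks.

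## Appendix

### A. Proof of Theorem 2

We may assume $\varepsilon>0$, since (2) and (3) survive a small increase of $\varepsilon$. Let $\lambda_i$ be the input rate of the route of class $i$. Put $\rho_i=\lambda_im_i$ and $\theta_i=\omega_i/(c_em_i)\in[1,\gamma]$.

A *fluid solution* consists of Lipschitz functions: nondecreasing cumulative arrivals $A_i$ and departures $D_i$, both starting at zero, contents $Z_i=Z_i(0)+A_i-D_i\ge0$, and workloads $W_e=\sum_{i\in e}m_iZ_i$. They satisfy three conditions.

- $A_i(t)=\lambda_it$ for the first class of a route. For any other class, $A_i$ is the departure function of its predecessor.
- $\sum_{i\in e}m_iD_i'\le1$, with equality when $W_e>0$.
- $D_i(t+W_e(t))=Z_i(0)+A_i(t)$ for each class $i$ at $e$.

We use the following form of Dai's theorem [15], [16]. Under our assumptions on arrivals and service, the network is stable if there is a time after which every fluid solution with $\sum_iZ_i(0)=1$ is empty.

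Let $\beta=\varepsilon/(\gamma\rho H)$. Condition (3) says that $\alpha=\beta(1-\rho)-\varepsilon^2/2$ is positive. For $1\le j\le H+1$, define

$$f_j(x)=x\log x-x+1+(H+1-j)\,\beta\,(x-1)_+ .$$

These functions are nonnegative, vanish at $x=1$, and decrease with $j$.

Write $x_i=A_i'/\lambda_i$ and $y_i=D_i'/\lambda_i$, and let $j(i)$ be the position of class $i$ on its route. Fix a server $e$. The function $\tau(t)=t+W_e(t)$ is nondecreasing and Lipschitz. Put

$$J_e(t)=\sum_{i\in e}\rho_i\theta_i\Big[\tau'(t)\,f_{j(i)+1}\big(y_i(\tau(t))\big)-f_{j(i)}\big(x_i(t)\big)\Big]$$

and $r_e=\sum_{i\in e}\rho_i\theta_i\le\gamma\rho$. We claim that, almost everywhere,

$$J_e+(\gamma-r_e+\alpha)\,W_e'\le-\alpha\,\mathbf 1\{W_e>0\}. \tag{5}$$

Almost everywhere on $\{W_e=0\}$ we have $W_e'=0$ and $y_i=x_i$, so (5) holds there.

On $\{W_e>0\}$, let $z=\sum_{i\in e}\rho_ix_i$. Then $\tau'=1+W_e'=z$. If $z=0$, all $x_i$ vanish, $J_e=-r_e$, and (5) holds. If $z>0$, the FIFO equation gives $y_i(\tau)=x_i/z$, and the bracket in $J_e$ equals

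$$-x_i\log z+z-1+(H+1-j(i))\,\beta\big[(x_i-z)_+-(x_i-1)_+\big]-\beta(x_i-z)_+ .$$

The difference of positive parts is at most $(1-z)_+$. Also,

$$\sum_{i\in e}\rho_i\theta_i(x_i-z)_+\ge\sum_{i\in e}\rho_i(x_i-z)\ge(1-\rho)z .$$

Let $\bar\theta=z^{-1}\sum_{i\in e}\rho_i\theta_ix_i\in[1,\gamma]$. Since $H\beta r_e\le\varepsilon$, we obtain

$$J_e+(\gamma-r_e)W_e'\le\Big[-\bar\theta z\log z+\gamma(z-1)+\varepsilon(1-z)_+\Big]-\beta(1-\rho)z .$$

We bound the bracket divided by $z$ in two cases.

- For $z\ge1$, it is at most $-\log z+\gamma(1-1/z)\le\varepsilon-\log\gamma$.
- For $z\le1$, it is at most $\gamma\log(1/z)+1-1/z\le\gamma\log\gamma-\varepsilon$.

Both bounds are at most $\varepsilon^2/2$. The right side is therefore at most $-\alpha z=-\alpha(1+W_e')$, which proves (5).

Next, $c_e\rho_i\theta_i=\lambda_i\omega_i$, so a change of variables gives

$$\sum_ec_e\int_0^TJ_e=\sum_e\sum_{i\in e}\lambda_i\omega_i\left[\int_{W_e(0)}^{T+W_e(T)}f_{j(i)+1}(y_i)-\int_0^Tf_{j(i)}(x_i)\right].$$

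Along a route, the first input $x_i$ equals $1$, each output $y_i$ is the next input, and $\lambda_i\omega_i$ does not increase. The sum therefore telescopes to at least

$$-\sum_e\sum_{i\in e}\lambda_i\omega_i\int_0^{W_e(0)}f_{j(i)+1}(y_i).$$

These integrands are bounded because $y_i\le1/\rho_i$. Multiplying (5) by $c_e$, integrating and summing, we find a constant $C$ depending only on the network such that

$$\sum_e\int_0^\infty\mathbf 1\{W_e>0\}\,dt\le C\sum_iZ_i(0). \tag{6}$$

A solution with unit initial content is thus empty at some time before $C+1$. The fluid equations are invariant under time shifts, so (6), applied from that time, shows that it stays empty. ∎

### B. Proof of Theorem 3

Asymptotic notation refers to $N\to\infty$, with constants depending only on $\varepsilon$. A constant $\kappa=\kappa(\varepsilon)$ is chosen in Step 5. We write $O_*$ for bounds whose constants do not depend on $\kappa$ once $N$ is large. Put

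$$R=w_n+P,\qquad X=R+P+d+1,\qquad Q=XP .$$

Two tours that share a main server differ by at most $R$ modulo $M$.

**Step 1: An event of positive probability.** Let $S$ be large in terms of $N$ and the service law. Set $s_g=S(1+\lambda g)$ for $-\sqrt N\le g<P$. We require the following.

1. Application $(\ell,b)$ has no arrival before $s_\ell$ and exactly $\lceil\lambda s_\ell/N\rceil$ arrivals in $(s_\ell,s_\ell+1)$. Starter $g$ has no arrival before $s_g$ and exactly $\lceil\lambda s_g\rceil$ arrivals in $(s_g,s_g+1)$. These packets are the *initial bursts*.
2. For every application and every $t$, the number of arrivals after its burst and up to time $t$ is within $N^{-6}t$ of its mean.
3. For every class and every $j$, the sum of the first $j$ service times is within $N^{-6}(j+S)$ of its mean.

The first requirement has positive probability and is independent of the other two. By the strong law of large numbers, those two hold with probability tending to one as $S\to\infty$. The rest of the proof is deterministic on the intersection.

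The packets of an application keep their order. We add up service times only over $O_*(N)$ blocks of consecutive packets at once, or, for the strays defined below, over that many blocks per lap. Lap times will grow geometrically. Up to time $t$, replacing counts and sums by their means therefore causes an error $O_*(t/N^5)$.

The total work received by a fast server up to time $t$ has the same bound, and hence so does the delay there. These errors are absorbed in all estimates below. Packets on the same tour keep their order, since they pass through the same FIFO servers.

**Step 2: The invariants.** We now number tours by integers, so that $g$ and $g+M$ denote the same physical tour on consecutive laps. *Checkpoint* $g$ is the waypoint where tour $g-P$ ends and tour $g$ begins.

The following definitions are made together as time runs. A packet of lane $\ell$ belongs to *cohort* $m\ge0$ if it enters during $(s_{mM+\ell},\,s_{(m+1)M-Q}]$. Its tours are then numbered $mM+\ell,\ mM+\ell+P,\dots$. Packets in cohorts are *regular*. Packets in neither a cohort nor an initial burst are *strays*. For $g\ge P$, let $s_g$ be the first time that a regular packet reaches checkpoint $g$.

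Put $t_{-1}=t_0=0$ and $t_m=s_{mM}$ for $m\ge1$. Let $V_g=\lambda s_g$ for $g<0$, and

$$V_g=\lambda(s_g-t_m)+\lambda(t_m-t_{m-1})\Big(1-\frac{g-mM}{M}\Big)\quad\text{for } mM\le g<(m+1)M. \tag{7}$$

For cohort $m$, call $x=g-mM$ the *offset* of tour $g$, and set

$$U_m=V_{mM},\qquad \Delta_m(g)=U_m\Big(e^{\kappa x/M}+\min\{x/\sqrt N,\,1\}\Big).$$

A packet that performs tour $g$ is a *member* of that tour if it belongs to an initial burst, or if it belongs to cohort $m$ and entered by time $s_{g-Q}-\Delta_m(g)$. Its *rank* $u\in[0,1)$ is the fraction of the members that reach checkpoint $g$ before it. A packet is *background* if it is a stray or is not a member of its current tour.

We prove four claims, with $o_0=0$.

- **(A)** $|s_g-s_{g-1}-V_{g-1}|\le N^{-1/4}V_{g-1}$.
- **(B)** A member of tour $g$ with rank $u$ reaches checkpoint $g$ by $s_g+(ud+N^{-1/2})V_g$, and completes the tour by $s_g+(P+d)V_g$.
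- **(C)** No regular packet on tour $g$ reaches its $i$-th small-phase gate before $s_g+(o_{i-1}-\frac12)V_g$.
- **(D)** A packet of cohort $m$ that enters at time $t$ reaches each checkpoint $g$ of its route by $\max\{s_g+XV_g,\ t+\Delta_m(g)\}$.

Suppose that a claim fails. Let $T$ be the first time at which an event occurs too early or a deadline passes unmet. We work with the history up to $T$. In an upper bound, the time of an event means its minimum with $T$. A checkpoint $g\ge P$ not reached before $T$ is assigned the latest time allowed by (A), which is at least $T$.

With these conventions all four claims are available. The departure time of a packet from a FIFO server is determined when it arrives. We derive every claim with a strict margin, which contradicts the choice of $T$.

**Lemma 1 (Scale).** *We have*

$$\lambda s_g/4\le V_g\le\lambda s_g,\qquad 2s_{mM}\le s_{(m+1)M}\le e^{20}s_{mM},\qquad V_{g+1}=(1+O_*(1/N))V_g .$$

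*Tour $g\ge-w_n$ has $(1+O(1/N))V_g$ members. A member remains a member on its later tours. At offsets above $M+\sqrt N/2$, every regular packet is a member.*

*Proof.* The upper bound on $V_g$ is immediate from (7). With (A), it gives growth by at most $(1+2\lambda)^M\le e^{20}$ per lap.

On lap $0$ we have $V_g=\lambda s_g$, and time at least doubles. For $m\ge1$, induction gives $t_m-t_{m-1}\ge t_m/2$, so $V_g\ge\lambda s_g/4$ on the first half of lap $m$. By (A) and $\lambda M=10$, this half lasts at least $t_m$. On the second half, therefore, $V_g\ge\lambda(s_g-t_m)\ge\lambda s_g/2$, and $t_{m+1}\ge2t_m$. The bound on $V_{g+1}$ follows from (7), whose expressions agree at the boundary between laps.

Always $\Delta_m(g)=O(U_m)$. So, up to $O(V_g/N)$, the first term of (7) counts the members from cohort $m$, and the second counts those from cohort $m-1$ whose applications have not ended. Older cohorts do not perform tour $g$.

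From one tour to the next, $s_{g-Q}$ grows by $\Theta(U_m)$ and $\Delta_m$ by $o(U_m)$. Hence membership persists. At offsets above $M+\sqrt N/2$, the cutoff $s_{g-Q}-\Delta_m(g)$ is later than $t_{m+1}$. ∎

By (A) and Lemma 1, $s_{g+j}=s_g+(j+o(1))V_g$ for bounded $j$. We use this throughout.

**Step 3: Background traffic.** For a main server $e$, let $x_e$ be the largest offset in $[0,M+\sqrt N/2]$ at which a tour uses $e$. Put $B_e(\tau)=\lambda\tau e^{\kappa x_e/M}/N$.

**Lemma 2.** *The background work arriving at $e$ during $[\tau',\tau]$ is $O_*\big((\tau-\tau')/N+B_e(\tau)\big)$. The unfinished background work at time $\tau$ is $O_*(B_e(\tau))$.*

*Proof.* By Lemma 1, the intervals in which the lanes produce strays have total length $O_*(\lambda\tau)$ up to time $\tau$. Including the starters, there are $O_*(\lambda\tau/N)$ strays.

Consider a packet of cohort $m$ that arrives during $[\tau',\tau]$ as a non-member of tour $g$. Its offset is at most $x_e$. There are two cases.

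- If $\tau'\le s_{g+P}+XV_{g+P}$, it entered after $s_{g-Q}-\Delta_m(g)\ge\tau'-O_*(U_m)-\Delta_m(g)$.
- Otherwise, (D) shows that it entered no earlier than $\tau'-\Delta_m(g+P)$.

Since $U_m\le\lambda\tau$, all these packets entered within an interval of length $\tau-\tau'+O_*(NB_e(\tau))$. Each lane has input rate $O_*(1/N)$, and each packet visits $e$ at most eight times. This proves the first statement.

By (B) and Lemma 1, members are present at $e$ for a total time $Y=O_*(\lambda\tau)$ up to $\tau$. Let $\tau'$ be the last time at which $e$ held no background. Since then, it has served at least $(\tau-\tau'-Y)_+$ background work. Subtracting this from the first bound proves the second statement. ∎

In particular, during a window of length $O(V_g)$ around $s_g$, a main server spends time $O(V_g/N)$ on background.

**Step 4: The passage of a burst.** We use the following FIFO estimate. Measure time from $s_g$ in units of $V_g$. Suppose that the members of tour $g$ have mean service time $v$ at a visit, and that all members ahead of them on other visits have left that server by time $y$. If rank $u$ arrives by $\max_j(\alpha_j+u\beta_j)$, then it leaves by

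$$\max\Big\{y+uv,\ \max_j\big(\alpha_j+u\max\{\beta_j,v\}\big)\Big\}+O(1/N). \tag{8}$$

To see this, go back to the later of $y$ and the start of the busy period. From then until the departure, the server handles only background and the ranks in some interval $[u',u]$. The starting time is either $y$, or no later than the arrival of rank $u'$.

The *opening* of gate $(r,k)$ is the time at which the last member of tour $r$ leaves it in the large phase.

**Lemma 3 (Large phase).** *Let $r\ge-w_n$, and measure time from $s_r$ in units of $V_r$.*

1. *A member of tour $r$ with rank $u$ leaves gate $(r,k)$ by $uw_k+O(N^{-1/2})$. The opening is at $w_k+O(N^{-1/2})$.*
2. *Let $w_{k-1}\le y=O(1)$. Any packet that reaches gate $(r,k)$ by $y$ leaves by $y+h+o(1)$. If $k=0$, it also le aves by $\max\{y,w_0+h\}+o(1)$.*

*Proof.* By (B) when $k=0$, and by induction otherwise, rank $u$ arrives by $uw_{k-1}+O(N^{-1/2})$.

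Suppose that this gate is the $i$-th small-phase gate of tour $g$, so that $r=g+o_i-w_k$. By (C), regular packets on that visit arrive no earlier than

$$w_k-(o_i-o_{i-1})-\tfrac12-o(1)\ \ge\ w_{k-1}+\tfrac12-o(1). \tag{9}$$

They are thus behind all the large members. Members from other laps are absent by (A) and (B). Now (8) gives the upper bound in part 1. The lower bound on the opening holds because the members arrive after time $0$ and bring work $w_k+O(1/N)$.

Let $y_0=w_{k-1}+\frac14$. The workload at $y_0$ is at most $w_k-y_0+o(1)$, and afterwards only small packets and background arrive.

For $k\ge1$, the small packets come from a single main server, where their mean service time is at least $w_k/\gamma$. In any interval of bounded length they therefore bring at most that much work, plus $o(1)$. For $k=0$, they come from three main servers, each with mean service time at least $w_n/\gamma\ge6w_0/\gamma$. They then bring at most half the interval's length in work, plus $o(1)$.

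The workload thus stays below $h+o(1)$. For $k=0$, it is at most $\big(w_0-y_0-(y-y_0)/2\big)_++o(1)$ at time $y\ge y_0$. Both statements of part 2 follow. ∎

**Lemma 4 (Small phase).** *Let $g\ge0$, and measure time from $s_g$ in units of $V_g$. Let $y^*$ be the later of the openings of the last two small-phase gates of tour $g$.*

1. *No regular packet on tour $g$ leaves its $i$-th small-phase gate before the opening of that gate, which is at $o_i+o(1)$. In particular, $y^*=P+o(1)$.*
2. *A member of rank $u$ completes the tour by $y^*+u(d-1)+O(1/N)$. All members complete it by $P+d-2+o(1)$.*
3. *A regular packet that reaches checkpoint $g$ by $y\in[d,X]$ completes the tour by $P+y-2+o(1)$.*

*Proof.* Part 1 follows from (9) and Lemma 3.

For part 2, rank $u$ leaves the large phase by $uw_n+o(1)$. Apply Lemma 3(2) at the first three small-phase gates, and (8) at the shapers and the remaining gates. Mean service times do not increase from the first shaper onward, if we disregard the gates with $k=0$. The completion time is therefore at most the maximum of the following affine functions of $u$:

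- $uw_n+o(1)$;
- $4h+uw_n/\gamma+o(1)$;
- $P-(k-2)(h-1)+uw_k/\gamma+o(1)$, for $3\le k\le n$;
- $y^*+uw_k/\gamma+O(1/N)$, for $k=1,2$.

At $u=0$, the functions of the first three kinds are at most $P-1$. At $u=1$, every function is at most $P+d-2+o(1)$ by (4). For the third kind, this is the calculation

$$P-(k-2)(h-1)+w_k-4h=P+d-h+k-2\le P+d-6 .$$

Linear interpolation proves part 2.

For part 3, Lemma 3(2) shows that the packet leaves the large phase by $y+(n+1)h+o(1)=P+y-2+o(1)$. From that time on, for any bounded period, every main server of its small phase has workload $o(1)$. For the gates with $k=0$ this follows from Lemma 3(2). For the other servers it follows from part 2 and Lemma 2, since all members have left. ∎

**Step 5: Closing the invariants.**

*Claim (C).* For $i=1$, no regular packet starts tour $g$ before $s_g$. For $i>1$, use Lemma 4(1). The margin is $(\frac12-o(1))V_g$.

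*Claim (A).* It holds for the prescribed times $g<P$. For $g\ge P$, apply Lemma 4 to tour $g-P$, whose last two gates lie in rows $g-w_2$ and $g-w_1$. Part 1 shows that checkpoint $g$ cannot be reached before $s_{g-1}$. Parts 1 and 2 show that $s_g$ is within $O(V_g/N)$ of the later opening. By Lemma 3,

$$s_g=\max\{s_{g-w_1}+w_1V,\ s_{g-w_2}+w_2V\}+O(N^{-1/2}V), \tag{10}$$

where $V=V_{g-1}$. The prescribed times also satisfy (10), and the same $V$ can be used for any bounded number of preceding indices.

We now use the familiar synchronization of a max-plus recursion with coprime cycle lengths [17]. Put $z_i=s_i-iV$, so that (10) reads

$$z_i=\max\{z_{i-w_1},z_{i-w_2}\}+O(N^{-1/2}V).$$

Let $I$ be the block of $w_2$ consecutive indices ending at $g-1-w_1w_2$. Following the maximizing index backward from $g$ or $g-1$, we land in $I$ after boundedly many steps. Conversely, every index of $I$ can be reached from both by steps of $w_1$ and $w_2$, because every integer at least $w_1w_2$ is a nonnegative integer combination of these coprime numbers.

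Both $z_g$ and $z_{g-1}$ thus equal $\max_{i\in I}z_i+O(N^{-1/2}V)$. This gives (A) with the smaller error $O(N^{-1/2}V)$.

*Claim (B).* The completion deadline follows from Lemma 4(2), or from Lemma 3 for the starters. For $g<P$ the members are the initial bursts, and the arrival deadline is immediate.

Let $g\ge P$. Consider first a new member of tour $g$, that is, one that was not a member of tour $g-P$. It entered by $s_{g-Q}-\Delta_m(g)$, so its first tour precedes $g-Q$. By (D), it reaches checkpoint $g-Q$ by $s_{g-Q}+XV_{g-Q}$.

By Lemma 4(3), a deadline $s_r+yV_r$ at checkpoint $r$, with $y\le X$, gives the deadline

$$s_{r+P}+(\max\{y,d\}-1)V_{r+P}$$

at checkpoint $r+P$. After $X=Q/P$ tours, the new member therefore reaches checkpoint $g$ by $s_g+(d-1)V_g$.

At most one application of one cohort ends at checkpoint $g$, so $O(V_g/N)$ members leave there. By Lemma 1, there are also only $O(V_g/N)$ new members.

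If $j$ is at most the number of continuing members, Lemma 4(2) shows that the $j$-th member arrives by $s_g+(u(d-1)+O(1/N))V_g$, where $u$ is its rank. For larger $j$ we have $u\ge1-O(1/N)$, and all members arrive by $s_g+(d-1)V_g$. Both bounds are strictly better than (B).

*Claim (D).* It is clear at the first checkpoint of a route. Consider the step from checkpoint $g$ to $g+P$. For a member of tour $g$, it follows from Lemma 4(2).

Take a non-member of cohort $m$, with entry time $t$ and offset $x\le M+\sqrt N/2$. It reaches checkpoint $g$ by

$$\vartheta=\max\{s_g+XV_g,\ t+\Delta_m(g)\}.$$

We first show that no member is present at any main server of tour $g$ during $[\vartheta,\vartheta+U_m]$. Members of tours up to $g+R$ have left, by (B) and the choice of $X$. The next tours to use these servers begin no earlier than $s_{g+M-R}$. Since $t\le s_{(m+1)M-Q}$, (A) and Lemma 1 give

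$$s_{g+M-R}-t\ \ge\ (Q-R+x)U_m/5\ >\ \Delta_m(g)+U_m .$$

For the last inequality, note that $Q-R>25$, that $\Delta_m(g)\le4U_m$ when $x\le\sqrt N$, and that $\Delta_m(g)=O(U_m)$ always. Clearly also $s_{g+M-R}>s_g+XV_g+U_m$.

During this interval the workloads therefore consist of background only, and Lemma 2 bounds them. The times $\tau$ involved satisfy $\lambda\tau=O_*(U_m)$. There are two cases.

- If $x<\sqrt N-P$, the packet completes the tour by $\vartheta+O(U_m/N)$. This added delay is smaller than $\Delta_m(g+P)-\Delta_m(g)$, which is at least $PU_m/\sqrt N$.
- If $x\ge\sqrt N-P$, then $x+M-R>M+\sqrt N/2$, so every main server $e$ of the tour has $x_e\le x+R$. The packet completes the tour by $\vartheta+C_*e^{\kappa x/M}U_m/N$, where $C_*$ does not depend on $\kappa$. On the other hand, $\Delta_m(g+P)-\Delta_m(g)\ge\kappa e^{\kappa x/M}U_m/N$. We fix $\kappa=C_*+1$.

In both cases the added delay is also smaller than the increase of $s_g+XV_g$, which is $(P+o(1))V_g$. So (D) holds strictly at checkpoint $g+P$.

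**Step 6: Divergence.** No claim can fail, so (A)–(D) hold at all times, and $s_g\to\infty$. For large $g$ and $s_{g-1}\le t<s_g$, every member of tour $g$ has entered the network and none has reached checkpoint $g$. By Lemma 1, the network then contains at least

$$(1-O(1/N))\,\lambda s_g/4\ \ge\ \lambda t/5$$

packets. This holds on the event of Step 1, which has positive probability. ∎
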